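# Stieltjes and Hamburger moment problems: The optimal rate of reconstruction for a class containing moment-indeterminate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Products and powers of moment-determinate random variables are often moment-indeterminate. We show that many such distributions can nevertheless be recovered from their moments, and we find the exponent of the best possible rate. We define a class of distributions that contains all compactly supported and gamma laws and is closed under independent sums and products, positive powers, power biasing and finite mixtures. Suppose that the $n$th absolute moment of a member is at most $n^{bn+o(n)}$. For every $\gamma<e^{-b}$, an explicit linear formula in the first $N$ exact moments recovers its distribution function with $L_1$-error $O(N^{-\gamma})$. On the half-line the range is $\gamma<e^{-b/2}$. For $b>0$, no measurable method attains a larger exponent, even on the laws generated by the operations above. The upper bounds also cover polynomials in finitely many independent normal or gamma variables.

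*Keywords:* Stieltjes moment problem; Hamburger moment problem; Moment-recovered distribution; Mellin transform; Optimal rate of approximation

## 1. Introduction

Let $F$ be a cumulative distribution function (cdf) with finite moments $\mu_0=1,\mu_1,\mu_2,\dots$. The problem of finding $F$ from these numbers is named after Hausdorff, Stieltjes or Hamburger, according as $F$ lives on a bounded interval, the half-line or the line. The cdf is M-determinate if no other cdf has the same moments, and M-indeterminate otherwise.

In the Hausdorff case Mnatsakanov (2008) developed a calculus of moments. One computes the moments of a sum, a product, a power or a biased version of given variables, and a single linear formula turns the first $N$ of them into a cdf. The error is $O(1/N)$ if the density has a bounded derivative. Unbounded supports were left aside there. They present a basic obstacle, because the same operations destroy determinacy. The cube of a normal variable is M-indeterminate (Berg, 1988), and so is the product of three independent exponential variables (see Lin, 2017). This raises two questions.

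(a) If a distribution is only known to be built by such operations from bounded and gamma variables, do its moments identify it?

(b) If so, how accurately can it be reconstructed from $N$ moments?

The classical rates concern M-determinate distributions. On a bounded interval the best $L_1$-rate is $1/N$ (see Kong and Valiant, 2017). For tails of order $\exp(-|x|^{1/b})$ with $b<1$, weighted Jackson theorems give the rate $N^{-(1-b)}$ (see Lubinsky, 2007). The inequality of Klebanov and Mkrtchyan (see Lin, 2017) gives a rate under Carleman's condition. None of these yields convergence on the line when $b>1$.

Indeterminate problems have been approached through divergent series. Graffi and Grecchi (1978) observed that a moment series can be Borel summable although the moment problem is indeterminate. Hardy (1941) summed Euler's series by means of the factors $\exp(-\delta j\log j\log\log j)$, and Jurkat (1993) applied such factors to general asymptotic series. Balser (2000) gives an account of the related theory of multisummability. Our weights are a finite version of Hardy's, and our condition on the Mellin transform is in the spirit of Carlson's uniqueness theorem.

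The aim of this article is to answer (a) in the affirmative and to determine the exponent in (b). If $E|X|^n\le n^{bn+o(n)}$, the best exponent of the $L_1$-rate is

$$e^{-b}\ \text{ on the line},\qquad e^{-b/2}\ \text{ on the half-line}.$$

Thus the classical exponent $1-b$, which vanishes at the threshold of determinacy, is replaced by one that is positive for every $b$. The formula uses no information on how the distribution was built, apart from $b$.

Section 2 introduces a class $\mathcal S$ of distributions and the construction. In Section 3 we prove that $\mathcal S$ is closed under the operations (Theorem 1), derive the $L_1$ and uniform rates (Theorem 2), and show that the $L_1$-exponents cannot be increased (Theorem 3). Theorem 4 extends the rates to a large family of functions of dependent variables. Section 4 contains examples.

## 2. Notation and assumptions

Let $X$ have cdf $F$, characteristic function $\varphi$ and finite moments $\mu_j$. We write $s=\sigma+it$, and $\|\cdot\|$ denotes the supremum norm. Positive constants $C,c$ may depend on the distributions and on fixed parameters, but not on $s$ or $N$. Define the *order* and the Mellin transforms of $F$ by

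$$b(F)=\limsup_{\sigma\to\infty}\frac{\log^+E|X|^\sigma}{\sigma\log\sigma},\qquad M_\pm(s)=E\big[|X|^s;\ \pm X>0\big],\quad \sigma>0. \tag{1}$$

We say that $F\in\mathcal S$ if $b(F)<\infty$ and, for all $\kappa\in(0,\pi/2)$ and $\varepsilon>0$, there is a $t_0$ such that

$$|M_\pm(s)|\le t^{\varepsilon\sigma}\qquad\text{for } t\ge t_0,\quad 1\le\sigma\le \kappa t/\log t. \tag{2}$$

Put $\mathcal S_b=\{F\in\mathcal S: b(F)\le b\}$.

If $b=b(F)<\infty$, then $|M_\pm(s)|\le(C\sigma)^{(b+1)\sigma}$ for $\sigma\ge1$. So (2) is automatic for $\sigma\le t^{\delta}$ with $\delta=\varepsilon/(2b+2)$. For $\sigma\ge t^\delta$ we have $C^\sigma t^C=t^{o(\sigma)}$. To verify (2) it therefore suffices to show that, for all $\kappa<\pi/2$, all $\varepsilon,\delta\in(0,1)$ and large $t$,

$$|M_\pm(s)|\le C^\sigma t^{C+\varepsilon\sigma}\qquad\text{for } t^\delta\le\sigma\le\kappa t/\log t. \tag{3}$$

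The function

$$B(s)=\Gamma(-s)\big\{e^{-i\pi s/2}M_+(s)+e^{i\pi s/2}M_-(s)\big\} \tag{4}$$

is analytic in $\sigma>0$ except at the integers $j\ge 1$, where it has at most a simple pole, with residue $-i^j\mu_j/j!$. The Cauchy–Saalschütz integral for $\Gamma(-s)$ and Fubini's theorem give

$$B(s)=\int_0^\infty\Big\{\varphi(z)-\sum_{j=0}^n\frac{(iz)^j\mu_j}{j!}\Big\}z^{-s-1}\,dz,\qquad n<\sigma<n+1. \tag{5}$$

Let $\sigma\ge1$ and $\operatorname{dist}(s,\mathbb Z)\ge1/4$. By the reflection formula and Stirling's formula, $|\Gamma(-s)|e^{\pi|t|/2}|s|^{\sigma+1/2}$ lies between $c$ and $Ce^\sigma$. Hence

$$|B(s)|\le Ce^\sigma|s|^{-\sigma-1/2}\big(|M_+(s)|+|M_-(s)|\big). \tag{6}$$

The function $\overline{B(\bar s)}$ is the transform (4) of $-X$. Solving the two linear equations for $M_\pm$, we obtain conversely

$$|M_\pm(s)|\le C|s|^{\sigma+1/2}\big(|B(s)|+|B(\bar s)|\big),\qquad t\ge1. \tag{7}$$

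By (6), $B(s)=O(|s|^{-2})$ on the line $\sigma=3/2$. So (5) can be inverted:

$$\varphi(z)-1-iz\mu_1=\frac1{2\pi i}\int_{\sigma=3/2}B(s)z^s\,ds,\qquad z>0. \tag{8}$$

We now describe the construction. Fix $b\ge0$ and $0<\gamma<e^{-b}$, and put

$$\alpha=N^\gamma,\qquad T=N^{e^{-b}},\qquad L_0=\log T,\qquad K=\lceil\sqrt{L_0}\,\rceil .$$

With principal logarithms, let

$$\ell(u)=u\log\frac u{L_0}-u+L_0,\qquad \Phi(s)=s\Big(\frac s{s+T}\Big)^K\ell\big(\log(s+T)\big). \tag{9}$$

Fix a smooth, even, real function $\chi$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $h(x)=(2\pi)^{-1}\int\chi(z)e^{-izx}dz$ and $H(x)=\int_{-\infty}^xh$. The moment-recovered function is

$$F_N(x)=\sum_{j=0}^N e^{-\Phi(j)}\,\frac{(-\alpha)^j}{j!}\,H^{(j)}(\alpha x)\,\mu_j,\qquad |x|\le T, \tag{10}$$

with $F_N(x)=0$ for $x<-T$ and $F_N(x)=1$ for $x>T$.

For $X\ge0$ and $0<\gamma<e^{-b/2}$ we use a variant. Let $G$ be the cdf of $\pm\sqrt X$, with an independent fair sign. Its moments are $\mu_0,0,\mu_1,0,\mu_2,\dots$. Form $G_{2N}$ by (10), with $b/2$ in place of $b$, and put

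$$F_N^+(x)=2G_{2N}(\sqrt x)-1\quad(x\ge0),\qquad F_N^+(x)=0\quad(x<0). \tag{11}$$

Both (10) and (11) are linear in $\mu_0,\dots,\mu_N$.

## 3. Asymptotic properties of $F_N$

We first show that the calculus of moments does not lead out of $\mathcal S$.

**Theorem 1.** (i) *Compactly supported laws belong to $\mathcal S_0$, and gamma laws belong to $\mathcal S_1$.*

*Let $X_1,X_2$ be independent, with laws $F_1\in\mathcal S_{b_1}$ and $F_2\in\mathcal S_{b_2}$.*

(ii) *The law of $X_1X_2$ belongs to $\mathcal S_{b_1+b_2}$.*

(iii) *The law of $X_1+X_2$ and all mixtures of $F_1$ and $F_2$ belong to $\mathcal S_{\max(b_1,b_2)}$.*

(iv) *For $a>0$, the laws of $|X_1|^a$ and $\operatorname{sign}(X_1)|X_1|^a$ belong to $\mathcal S_{ab_1}$. If $E|X_1|^a>0$, the biased law $|x|^a\,dF_1(x)/E|X_1|^a$ belongs to $\mathcal S_{b_1}$.*

**Proof of Theorem 1.** The bounds on the orders follow from (1), independence and Minkowski's inequality. It remains to check (3).

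For compact support, $|M_\pm(s)|\le C^\sigma$. For a gamma law with shape $a$, Stirling's formula gives

$$\log|\Gamma(s+a)|=\sigma\log t-\pi t/2+O(\sigma+\log t),$$

which is negative in the range (3). The transforms of $X_1X_2$ are sums of two products of transforms of $X_1$ and $X_2$. Those of a mixture are convex combinations. In (iv), $s$ is replaced by $as$ or $s+a$, and for large $t$ these points lie in the range (2) with any $\kappa'\in(\kappa,\pi/2)$.

Only the sum needs an argument. Let $B_1,B_2,B$ be the transforms (4) of $X_1,X_2,X_1+X_2$. Put $m_k=EX_k$ and write $\varphi_k(z)=1+izm_k+\psi_k(z)$. Expand $\varphi_1\varphi_2$, apply (5), and represent $\psi_1$ in the term $\psi_1\psi_2$ by (8). For $5/2<\sigma<3$ this gives

$$B(s)=B_1(s)+B_2(s)+im_2B_1(s-1)+im_1B_2(s-1)+\frac1{2\pi i}\int B_1(w)B_2(s-w)\,dw, \tag{12}$$

with integration over $\operatorname{Re}w=3/2$.

For $t>0$, replace this line by the path that goes vertically from $3/2-i\infty$ to $3/2$, straight to $s-3/2$, and vertically to $s-3/2+i\infty$. No pole is crossed, and the integrand is $O(|w|^{-3})$ by (6). For every $s$ with $\sigma>5/2$ and $t>0$, the new path avoids the poles of both factors, and on it $\operatorname{Re}w>1$ and $\operatorname{Re}(s-w)>1$. By Cauchy's theorem the path can be kept fixed while $s$ varies slightly. So the integral is analytic in $s$, and (12) holds throughout this quadrant.

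Now let $s$ be in the range (3). The path is invariant under $w\mapsto s-w$. We claim that at each of its points

$$|B_k(w)|\le Ce^{\operatorname{Re}w}|w|^{-(1-\varepsilon)\operatorname{Re}w},\qquad k=1,2. \tag{13}$$

On the lower ray this follows from (6), and on the upper ray from (6) and (2). On the segment, $w=3/2+\theta(s-3)$ with $0\le\theta\le1$. Writing $y=\theta t$, we have $\operatorname{Re}w\le3/2+\kappa y/\log t$. If $y$ exceeds a suitable constant, then $w$ lies in the range (2) with a fixed $\kappa'\in(\kappa,\pi/2)$, and (13) follows as before. Otherwise $w$ is bounded and $3/2\le\operatorname{Re}w\le7/4$ for large $t$, so (13) holds again.

On the segment,

$$|w|^{\operatorname{Re}w}|s-w|^{\operatorname{Re}(s-w)}\ge\big\{t\,\theta^\theta(1-\theta)^{1-\theta}\big\}^{\sigma-3}\ge(t/2)^{\sigma-3}.$$

On each ray, one factor of the integrand has its argument on the line $\operatorname{Re}w=3/2$, where it is integrable. The other is at most $C^\sigma t^{-(1-\varepsilon)(\sigma-3/2)}$. So the integral in (12) is bounded by $C^\sigma t^{C-(1-\varepsilon)\sigma}$. By (6) and (2), the same is true of the other four terms. The argument applied to $-X_1,-X_2$ bounds $B(\bar s)$. Now (7) yields (3). □

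Denote by $\mathcal G$ the smallest class that contains the laws in (i) and is closed under the operations (ii)–(iv). Theorem 1 shows that $\mathcal G\subset\mathcal S$.

The rate rests on two estimates. In both we write

$$L=\log|s|,\qquad \Lambda=\sigma L-\pi|t|/2 .$$

**Lemma 1.** *If $F\in\mathcal S_b$, then $\log|M_\pm(s)|\le b\Lambda_++o(\sigma L)$ as $|s|\to\infty$, uniformly in $\sigma\ge1$.*

**Proof of Lemma 1.** Let $M$ be either transform, and assume $t\ge0$. Fix a small $\eta>0$ and put $\kappa=\pi/2-\eta$. It suffices to prove the bound with error $O(\eta)\sigma L$ for large $|s|$.

By (1), $\log|M(s)|\le(b+\eta)\sigma L$ for large $|s|$. This settles the case $t\le\eta\sigma L$, in which $\Lambda\ge(1-2\eta)\sigma L$. In the remaining case $t$ is large. Put

$$\sigma_0=\kappa t/\log t,\qquad \sigma_1=t/(\eta\log t).$$

If $\sigma\le\sigma_0$, use (2). Otherwise $\sigma_0<\sigma<\sigma_1$. Consider the bounded analytic function

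$$g(w)=M(w)\exp\{(w-it)^2/\sigma_0\},\qquad \sigma_0\le\operatorname{Re}w\le\sigma_1 .$$

The exponential factor has modulus $\exp\{o(t)-(\operatorname{Im}w-t)^2/\sigma_0\}$.

On the left edge, if $|\operatorname{Im}w-t|\le\eta t/4$, then (2) with the constant $\pi/2-\eta/2$ gives $\log|M(w)|\le o(t)$. On the rest of that edge $\log|M(w)|\le Ct$, while the exponential factor is at most $\exp(-ct\log t)$. Thus $\log|g|\le o(t)$ on the left edge. On the right edge $\log|g|\le bt/\eta+o(t)$ by (1). The three lines theorem yields

$$\log|M(s)|\le\log|g(s)|\le b\,\frac{\sigma\log t-\kappa t}{1-\kappa\eta}+o(t).$$

Here $t\le\sigma L$, so the right side is at most $b\Lambda_++O(\eta)\sigma L$. □

**Lemma 2.** *Let $T\ge3$, $\sigma\ge0$, $|s|\ge1$ and $\lambda=\log^+(L/L_0)$. With an absolute constant $C$,*

$$\operatorname{Re}\Phi(s)\ge\lambda\Lambda-\sigma(L-L_0)_+-C|s|/\sqrt{L_0}, \tag{14}$$

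$$|\Phi(s)|\le CT(|s|/T)^K\qquad\text{if }|s|\le T. \tag{15}$$

**Proof of Lemma 2.** We have $\ell(L_0)=\ell'(L_0)=0$, and $|\ell''(u)|\le1/L_0$ for $\operatorname{Re}u\ge L_0$. With $v=\log(1+s/T)$, it follows that $|\ell(\log(s+T))|\le|v|^2/L_0$. This proves (15), and also (14) for $|s|\le T$.

Let $|s|>T$. Since $|(s/(s+T))^K-1|\le Ke^{-\operatorname{Re}v}$, omitting the $K$th power in (9) changes $\Phi(s)$ by at most $CK|s|/L_0$. Next, $|\log(s+T)-\log s|\le e^{L_0-L}$, and $|\ell'|\le(L-L_0+3)/L_0$ between these two points. Therefore, with $\theta=\arg s$,

$$\ell(\log(s+T))=\ell(L+i\theta)+O(1/L_0)=\lambda L-(L-L_0)+i\theta\lambda+O(1/L_0).$$

Multiply by $s$, take real parts, and use $t\theta\le\pi|t|/2$. □

**Theorem 2.** *Let $F\in\mathcal S_b$ and $N\to\infty$.*

(i) *If $0<\gamma<e^{-b}$, then $\|F_N-F\|_{L_1}=O(N^{-\gamma})$.*

(ii) *If, in addition, $F$ has a bounded derivative of order $r\ge1$, then $\|F_N-F\|=O(N^{-r\gamma})$.*

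(iii) *If $F$ is supported on $[0,\infty)$ and $0<\gamma<e^{-b/2}$, then $\|F_N^+-F\|_{L_1}=O(N^{-\gamma})$.*

**Proof of Theorem 2.** Let $\varphi_N(z)=\sum_{j=0}^Ne^{-\Phi(j)}\mu_j(iz)^j/j!$. The main step is to show that

$$\sup_{0<|z|\le\alpha}\frac{|\varphi_N(z)-\varphi(z)|}{|z|}=O(N^{-A})\qquad\text{for every }A>0. \tag{16}$$

By conjugation we may take $z>0$. Write $\alpha=T^{1-\varepsilon}$, where $0<\varepsilon<1$, and put $R=T^{1-\varepsilon/2}$. Then $\alpha\le R^{1-\varepsilon/2}$.

The curve $\Lambda=0$ has polar equation $\tan|\arg s|=2L/\pi$. Let $\mathcal C$ be the upward contour made of the following parts:

- $\mathcal C_0$ is the segment $\sigma=3/2$, $|s|\le R$;
- $\mathcal C_1$ consists of the two short arcs of $|s|=R$ joining its ends to the curve $\Lambda=0$;
- $\mathcal C_2$ consists of the two branches of that curve in $|s|\ge R$.

Let $\mathcal C_3$ be the arc $|s|=N+1/2$, $\Lambda\ge0$. For large $N$ we have $|s|\le\sigma L$ on $\mathcal C_2\cup\mathcal C_3$.

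In the region $\sigma\ge3/2$, $|s|\ge R$, $\Lambda\le0$, Lemma 1 and (6) give

$$|B(s)z^{s-1}|\le C|s|^{-1/2-\varepsilon\sigma/4}. \tag{17}$$

The integral of this bound over the part of a circle $|s|=\rho$ lying in the region is $O(\rho^{-1/2})$. So the line in (8) may be moved to $\mathcal C$. Moreover,

$$\int_{\mathcal C_0\cup\mathcal C_1}|B(s)z^{s-1}|\,|ds|\le C\alpha^{1/2},\qquad \int_{\mathcal C_2}|B(s)z^{s-1}|\,|ds|\le Ce^{-cR}. \tag{18}$$

Close the part of $\mathcal C$ in $|s|\le N+1/2$ by $\mathcal C_3$. This gives a clockwise contour around the poles $2,\dots,N$, so

$$\varphi_N(z)-1-e^{-\Phi(1)}iz\mu_1=\frac1{2\pi i}\oint B(s)z^se^{-\Phi(s)}\,ds. \tag{19}$$

On the parts of this contour that belong to $\mathcal C_2\cup\mathcal C_3$, we combine (6), Lemma 1 and (14):

$$\log|B(s)z^{s-1}e^{-\Phi(s)}|\le\sigma\{\log\alpha-\min(L,L_0)\}+(b-\lambda)\Lambda+o(\sigma L). \tag{20}$$

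The middle term vanishes on $\mathcal C_2$. On $\mathcal C_3$ it is nonpositive, because

$$\lambda\ge\log\frac{\log N}{\log T}=b.$$

The first term is at most $-\varepsilon\sigma L_0/2$, and $L\le(e^b+1)L_0$. Hence the right side of (20) is at most $-c\sigma L\le-c|s|$, and these parts contribute $O(ze^{-cR})$ to (19).

On $\mathcal C_0\cup\mathcal C_1$, and at $s=1$, (15) gives $|e^{-\Phi(s)}-1|\le CT^{1-K\varepsilon/2}$. This is $O(N^{-A})$ for every $A$, since $K\to\infty$. Subtracting (8) from (19) and using (18), we obtain (16).

Now put $F^\alpha(x)=EH(\alpha(x-X))=\int F(x-u/\alpha)h(u)\,du$. Fourier inversion gives

$$F_N(x)-F^\alpha(x)=\frac1{2\pi}\int\frac{\varphi_N(z)-\varphi(z)}{-iz}\,\chi(z/\alpha)e^{-izx}\,dz,\qquad|x|\le T.$$

By (16), this is uniformly $O(N^{-A})$ for every $A$. So is $E[1+X^2;\,|X|>T]$, because all moments are finite. Also,

$$\int(1+|x|)|F^\alpha-F|\,dx\le\int|h(u)|\frac{|u|}\alpha\Big(1+E|X|+\frac{|u|}\alpha\Big)du=O(1/\alpha).$$

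Together these estimates show that

$$\int(1+|x|)\,|F_N(x)-F(x)|\,dx=O(N^{-\gamma}), \tag{21}$$

which contains (i). All moments of $h$ of positive order vanish. Under the assumption of (ii), Taylor's formula therefore gives $\|F^\alpha-F\|=O(\alpha^{-r})$, and (ii) follows.

In (iii), $G\in\mathcal S_{b/2}$ by Theorem 1, and

$$\|F_N^+-F\|_{L_1}=4\int_0^\infty y\,|G_{2N}(y)-G(y)|\,dy.$$

It remains to apply (21) to $G$. □

**Corollary 1.** *Two members of $\mathcal S$, and in particular two members of $\mathcal G$, that have the same moments coincide.*

**Proof of Corollary 1.** Both belong to some $\mathcal S_b$, so they are $L_1$-limits of the same sequence (10). □

We next show that the exponents of Theorem 2 are already forced by very simple members of $\mathcal G$. Let $Y$ be standard exponential. Denote by $\mathcal M_{b,m}$ the set of all mixtures of the laws of

$$U_jY^{jb/m},\qquad j=0,\dots,m,$$

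where the $U_j$ are arbitrary variables with values in $[-1,1]$, independent of $Y$. Define $\mathcal M^+_{b,m}$ in the same way with values in $[0,1]$. Both sets lie in $\mathcal G\cap\mathcal S_b$.

**Theorem 3.** *Let $b>0$.*

(i) *For every $m\ge1$ there is a $c>0$ such that, for all large $N$, two members of $\mathcal M_{b,m}$ have the same first $N$ moments and $L_1$-distance at least $cN^{-(1+b/m)^{-m}}$.*

(ii) *Let $\gamma>e^{-b}$, and let $\widehat F_N(x)$ be arbitrary Borel functions of $(x,\mu_1,\dots,\mu_N)$. Then for some $m$ and some $F\in\mathcal M_{b,m}$,*

$$\limsup_{N\to\infty}N^\gamma\|\widehat F_N-F\|_{L_1}=\infty .$$

(iii) *The same statements hold for $\mathcal M_{b,m}^+$, with the exponents $(1+b/(2m))^{-m}$ and $e^{-b/2}$.*

**Proof of Theorem 3.** Put $I=[-1,1]$ and $d=1$ for (i) and (ii). Put $I=[0,1]$ and $d=2$ for (iii).

Let $P(x)=\sum_{k\le n}p_kx^k$ satisfy $|P|\le1$ on $I$. Then $|p_k|\le(en/k)^{dk}$ for $k\ge1$. Indeed, for $d=1$, Bernstein's ellipse inequality gives $|P(w)|\le(|w|+\sqrt{1+|w|^2})^n\le e^{n|w|}$, and we use Cauchy's estimate on $|w|=k/n$. For $d=2$, apply this to $P(x^2)$. By the Hahn–Banach and Riesz theorems, any real numbers $a_0=0,a_1,\dots,a_n$ are therefore the moments of a signed measure $\rho$ on $I$ with

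$$|\rho|(I)\le\sum_{k=1}^n|a_k|(en/k)^{dk}. \tag{22}$$

Fix a large $n$. We start from the classical alternating measure $\rho_0$ at the Chebyshev points. It has mass $(-1)^i/(n+1)$ at $\frac12\{1-\cos(i\pi/(n+1))\}$, $0\le i\le n+1$, with the two end masses halved. Its total variation is $1$, its moments of orders $0,\dots,n$ vanish, and its distribution function has modulus $1/(2n+2)$ on $(0,1)$.

Put $\Delta=b/m$, $n_0=n$ and $n_{j+1}=\lfloor c_1n_j^{1+\Delta/d}\rfloor$, where $c_1>0$ satisfies $(ec_1)^d(e/\Delta)^\Delta\le1/2$. For large $n$ the $n_j$ increase. We construct signed measures $\rho_1,\dots,\rho_m$ on $I$, each of mass $0$ and total variation at most $2^{1-n}$, such that

$$\nu_j=\sum_{i=0}^j\rho_i\otimes\operatorname{Law}(Y^{i\Delta})$$

has vanishing moments up to order $n_j$. Here $\otimes$ is multiplicative convolution. We take $n$ so large that $m2^{1-n}\le1$ and $\Delta n\ge1$.

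Given $\nu_j$, let

$$a_k=-\frac{1}{\Gamma((j+1)\Delta k+1)}\int x^k\,d\nu_j .$$

Then $a_k=0$ for $k\le n_j$. For $k>n_j$, the inequality $\Gamma(x+y+1)\ge\Gamma(x+1)\Gamma(y+1)$, valid for $x,y\ge0$, gives

$$|a_k|\le 2/\Gamma(\Delta k+1)\le2\{e/(\Delta k)\}^{\Delta k}.$$

By (22), the numbers $a_0,\dots,a_{n_{j+1}}$ are the moments of a measure $\rho_{j+1}$ of total variation at most $2\sum_{k>n_j}2^{-k}\le2^{1-n}$. This completes the induction.

The moments of $\nu_m$ vanish up to order $n_m\ge cn^q$, where $q=(1+b/(dm))^m$. Its distribution function has $L_1$-norm at least $1/(2n+2)-C2^{-n}$. Given a large $N$, choose $n\le CN^{1/q}$ with $n_m\ge N$. The two measures

$$\sum_{i=0}^m\tfrac12\big(|\rho_i|\pm\rho_i\big)\otimes\operatorname{Law}(Y^{i\Delta})$$

have the same mass, which is at most $1$. Complete them by an atom at $0$ to probability laws $Q_{N,+}$ and $Q_{N,-}$. Their difference is $\nu_m$. This proves (i) and its half-line version.

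Now let $\gamma>e^{-b/d}$, and choose $m$ with $1/q<\gamma$. Put $N_k=N_02^{k^2}$ with $N_0$ large, and let

$$F=\sum_{k\ge1}2^{-k}Q_{N_k,\epsilon_k},$$

where the $\epsilon_k$ are independent fair signs. Every such $F$ belongs to the relevant set of mixtures. Changing $\epsilon_k$ preserves the first $N_k$ moments and moves $F$ by at least $c2^{-k}N_k^{-1/q}$ in $L_1$. So, with probability at least $1/2$,

$$\|\widehat F_{N_k}-F\|_{L_1}\ge c2^{-k-1}N_k^{-1/q}.$$

By Fatou's lemma, for some choice of signs this holds for infinitely many $k$. Since $2^{-k}=N_k^{-o(1)}$, the remaining assertions follow. □

In Theorem 1 the variables being combined are independent. The next result allows dependence. We use globally subanalytic sets and functions, which include all semialgebraic ones.

**Theorem 4.** *Let $P,V$ and $g_1,\dots,g_l>0$ be globally subanalytic functions on a globally subanalytic set $D\subset\mathbb R^n$. Let $\xi$ have density $g_1^{e_1}\cdots g_l^{e_l}\exp(-V)$ on $D$, where the $e_i$ are real. If $P(\xi)$ has finite moments of all orders, then its law belongs to $\mathcal S$. Hence Theorem 2 applies, with $b$ equal to the order of that law.*

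**Proof of Theorem 4.** We use the rectilinearization theorem of Cluckers and Miller (2013, Theorem 1.5), without parameters. It has the following consequence. Given finitely many globally subanalytic functions, their domain is, up to a null set, a finite disjoint union of analytic isomorphic images of sets $Q\times(0,1)^k$, with $Q\subset\mathbb R^{n-k}$ bounded and open. In the coordinates $(v,y)$, each function and the Jacobian is either zero or of the form $\pm y_1^{r_1}\cdots y_k^{r_k}u(v,y)$. Here the $r_i$ are rational and $u$ is a *unit*. This means that $c\le u\le C$, and that $u(v,\cdot)$ extends analytically to a fixed complex neighbourhood of $[0,1]^k$, with a bound independent of $v$.

The set $\{|P|\le1\}$ contributes at most $1$ to $|M_\pm(s)|$. Split the rest according to the signs of $P$ and $V-1$, and rectilinearize each part. On one of the resulting pieces put $y_i=e^{-x_i}$. Then $|P|=e^{a\cdot x}u_1$, with all $a_i\ge0$ because $|P|>1$. The contribution of the piece to $M_+$ or $M_-$ is

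$$J(s)=\int_Q\int_{(0,\infty)^k}e^{s\,a\cdot x}u_1^s\,e^{-V}e^{-\omega\cdot x}u_2\,dx\,dv,$$

where $\omega$ is a real vector and $u_1,u_2$ are units.

If $a=0$, then $|J(s)|\le C^\sigma$ for $\sigma\ge1$. If $V\le1$ on the piece, finiteness of all moments forces $a=0$. So assume that $a\ne0$ and $V=Wu_3>1$, where $W=e^{\beta\cdot x}$ and all $\beta_i\ge0$.

If $\beta_i=0$, then $V$ stays bounded as $x_i\to\infty$ with the other coordinates bounded. Finiteness of the moments then forces $a_i=0$ and $\omega_i>0$. Consequently $\beta\ne0$, and there are $p,c_0>0$ such that, for every $\delta>0$,

$$e^{a\cdot x}\le W^p,\qquad e^{-\omega\cdot x-\delta W}\le C_\delta\, e^{-c_0(x_1+\dots+x_k)}. \tag{23}$$

In particular $J(\sigma)\le(C\sigma)^{p\sigma}$ for $\sigma\ge1$, so the order is finite.

Let $s$ be in the range (2), and put $\eta=\sigma/t\le\kappa/\log t$. Write $x=\rho w$, where $\rho>0$, $w_i>0$ and $\sum w_i=1$. For fixed $v$ and $w$ we deform the integral over $\rho$.

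Replacing $\rho$ by $\rho(1+i\tau)$, where $0\le\tau\le\eta$, moves each $y_i$ by at most $\tau x_ie^{-x_i}\le\eta$. Thus, for large $t$, the integrand is analytic in this sector, and each unit is multiplied by $1+O(\eta)$. Keep the notation $x,W$ for the values at the real point $\rho$. Since $t\eta=\sigma$, at the displaced point we have

$$\big|e^{s(1+i\tau)a\cdot x}u_1^s\big|\le C^\sigma e^{(\sigma-\tau t)\,a\cdot x},\qquad |V|\ge cW,\qquad \arg V=\tau\log W+O(\eta). \tag{24}$$

Choose $\kappa'\in(\kappa,\pi/2)$, and define $\rho_1$ by $W=t^{\kappa'/\kappa}$. Integrate along the polygonal path

$$0\ \to\ \rho_1(1+i\eta)\ \to\ \rho_1\ \to\ \infty .$$

On this path $|\arg V|\le\kappa'+O(\eta)$, so $\operatorname{Re}V\ge2\delta W$ for a fixed $\delta>0$. On the first segment $\sigma-\tau t=0$. On the other two parts $W\ge t^{\kappa'/\kappa}$, so $e^{\sigma a\cdot x}\le W^{pt}\le e^{\delta W}$ for large $t$.

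By (23) and (24), the integrand, including the polar Jacobian, is bounded along the whole path by $C^\sigma\rho^{k-1}e^{-c_0\rho}$. This bound is uniform in $v$ and $w$, and the vertical segment has length at most $\rho_1$. Hence $|J(s)|\le C^\sigma$, which proves (2). □

**Remark 1.** The moments are assumed exact, and $F_N$ need not be monotone. The endpoints $\gamma=e^{-b}$ and $\gamma=e^{-b/2}$ are not decided here. Theorem 3 does not exclude faster rates on other subclasses of $\mathcal S$, such as the one in Theorem 4.

## 4. Examples

**Example 1.** Let $X=U+Y_1Y_2Y_3$, where $U$ has an arbitrary law on $[0,1]$, the $Y_i$ are standard exponential, and all four variables are independent. Then

$$\mu_j=\sum_{k=0}^j\binom jk(k!)^3\,EU^{j-k},$$

and Carleman's condition fails. By Theorem 1 the law belongs to $\mathcal S_3$. So (11) recovers it with $L_1$-error $O(N^{-\gamma})$ for any $\gamma<e^{-3/2}\approx0.223$.

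**Example 2.** A finite weighted sum of independent chi-squared variables, the motivating example of Mnatsakanov (2008), has its law in $\mathcal S_1$. Any $\gamma<e^{-1}$ is admissible, and any $\gamma<e^{-1/2}$ is admissible if the weights are positive.

By Theorem 4, a polynomial of degree $q$ in finitely many jointly normal variables has its law in $\mathcal S_{q/2}$. Many such laws are M-indeterminate (Slud, 1993). Formula (10) recovers them with any exponent $\gamma<e^{-q/2}$, whatever the number of variables, with a constant that depends on the polynomial. For polynomials in independent gamma variables the range is $\gamma<e^{-q}$.

**Example 3.** The constant $\pi/2$ in the definition of $\mathcal S$ cannot be lowered. For $b>2$ and $|\theta|\le1$, consider the densities of Stieltjes type proportional to

$$e^{-x^{1/b}}\big\{1+\theta\sin\big(x^{1/b}\tan(\pi/b)\big)\big\},\qquad x>0.$$

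Their Mellin transforms are

$$M_+(s)=\frac{\Gamma(b(s+1))}{\Gamma(b)}\Big\{1+\theta\,\big(\cos(\pi/b)\big)^{b(s+1)}\sin\pi(s+1)\Big\}.$$

All these laws have the same moments, and by Stirling's formula they satisfy (2) for $\kappa<\pi/2-\pi/b$. Since $b$ is arbitrary, Corollary 1 fails for any constant smaller than $\pi/2$. The member with $\theta=0$ is the law of a power of a gamma variable, and it is the one that (11) recovers.

**Remark 2.** Finiteness of the order is also needed. The perturbed lognormal laws of Heyde (1963) have $M_+(s)=e^{s^2/2}(1+\theta e^{-2\pi^2}\sin2\pi s)$. They all satisfy (2) and share their moments, but their order is infinite.

## References

Balser, W., 2000. Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations. Springer, New York.

Berg, C., 1988. The cube of a normal distribution is indeterminate. Ann. Probab. 16, 910–913.

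Cluckers, R., Miller, D.J., 2013. Lebesgue classes and preparation of real constructible functions. J. Funct. Anal. 264, 1599–1642. arXiv:1209.3439.

Graffi, S., Grecchi, V., 1978. Borel summability and indeterminacy of the Stieltjes moment problem: Application to the anharmonic oscillators. J. Math. Phys. 19, 1002–1006.

Hardy, G.H., 1941. Note on a divergent series. Proc. Cambridge Philos. Soc. 37, 1–8.

Heyde, C.C., 1963. On a property of the lognormal distribution. J. Roy. Statist. Soc. Ser. B 25, 392–393.

Jurkat, W.B., 1993. Summability of asymptotic series. Asymptotic Anal. 7, 239–250.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45, 2218–2247.

Lin, G.D., 2017. Recent developments on the moment problem. J. Stat. Distrib. Appl. 4, Article 5. arXiv:1703.01027.

Lubinsky, D.S., 2007. A survey of weighted polynomial approximation with exponential weights. Surv. Approx. Theory 3, 1–105.

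Mnatsakanov, R.M., 2008. Hausdorff moment problem: Reconstruction of distributions. Statist. Probab. Lett. 78, 1612–1618.

Slud, E.V., 1993. The moment problem for polynomial forms in normal random variables. Ann. Probab. 21, 2200–2214.
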